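# The Limits of Efficient Learning for Integer Scoring Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scoring systems classify by adding up small integers. They are usually built by rounding the solution of a convex program, or by solving an integer program that may take exponential time. We show that, unless NP = RP, no polynomial-time method substantially improves on rounding in the worst case. Suppose that data with $P$ binary features are classified perfectly by a model with coefficients in $\{0,1\}$. Rounding attains any constant error with coefficients of magnitude $O(\sqrt P)$, and we prove that this is NP-hard with magnitude $P^{1/2-\delta}$. If the model instead has vanishing hinge loss, the attainable error jumps from nearly $0$ to nearly $1/2$ at the same exponent. We also determine the trade-off for sparse models. If the perfect model uses $k$ features, the best advantage over guessing that can be guaranteed with $S$ features and coefficients of magnitude $\Lambda$ is $\min\{1,\sqrt S/k,\sqrt{\Lambda/k}\}$, up to a factor $k^\delta$ for any $\delta>0$. The bound in terms of $S$ holds for classifiers of every form.

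## 1 Introduction

A *scoring system* assigns a few points to each of several yes-or-no questions and compares the total with a threshold. Ustun and Rudin (2016) proposed to learn such models with an integer program called SLIM. They proved that rounding a real-valued classifier loses no training accuracy once the coefficients may be large enough. They also argued that convex surrogates and rounding are inadequate when the coefficients must be small and few.

This leaves open whether the fault lies with rounding or with efficient algorithms in general. Suppose that an excellent scoring system with tiny coefficients exists. How much larger must the coefficients be, and how many more features must be used, before an accurate model can be found in polynomial time? NP-hardness of the exact problem does not answer this. It would allow, for instance, an efficient method whose coefficients are only logarithmically too large.

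In this paper we determine the exponents. Our contributions are the following.

- We prove that the coefficient range needed for efficient learning is $P^{1/2\pm o(1)}$, even when range $1$ suffices for a perfect fit (Theorem 2).
- We determine the accuracy that can be guaranteed at every model size and coefficient range when a perfect model with $k$ unit coefficients exists (Theorem 3). With $k^{2-\delta}$ features, or with range $k^{1-\delta}$, it is hard to reach even 51% accuracy. With $O(k^2)$ features and range $O(k)$, rounding reaches 99%.
- As a tool, we prove that it is NP-hard to distinguish linear systems that have a very sparse 0–1 solution from systems that have no *approximate* real solution of polynomially larger support (Theorem 4).

Section 2 defines the problem and records what rounding achieves. Section 3 presents the matching lower bounds, and Section 4 presents the tool. The theorems are proved in Appendix A.

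### 1.1 Related Work

#### Discrete Linear Classification

Pitt and Valiant (1988) showed that fitting a threshold function with 0–1 coefficients is NP-hard. Practical methods use rounding (Chevaleyre et al., 2013), integer programming (Ustun and Rudin, 2016), or search followed by rounding (Liu et al., 2022). Bounds on the integer weights of threshold functions (Håstad, 1994; De et al., 2014) ask whether a model with small coefficients exists. In our setting it does, and the question is whether it can be found.

Feldman et al. (2012) showed that a small fraction of adversarial errors makes it hard to find any accurate linear classifier. Under our assumptions an accurate real-valued classifier is easy to find, so the hardness comes entirely from the constraints on range and size.

#### Sparse Models

Boosting turns a vote with margin $1/k$ into an accurate vote of $O(k^2)$ features (Freund, 1995). The lower bounds of Grønlund et al. (2019) and Alon et al. (2021) concern the existence of small votes or the number of oracle calls. Amaldi and Kann (1998) proved hardness of feature minimization for unrestricted real coefficients. Lin et al. (2026) give a barrier for sparse least squares under a small-set expansion hypothesis.

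#### Codes and Lattices

The closest work in technique is that of Hair and Sahai (2026), who obtain optimal hardness exponents for shortest vectors and minimum distance. Theorem 2 starts from their minimum distance theorem. Our reduction tests proximity to a lattice with random dual vectors, as in Aharonov and Regev (2005). It turns many small violations into one of square-root size, as in Charikar et al. (2011).

Theorems 3 and 4 are proved directly from 3SAT. They use the signed assignments of Dinur et al. (2003) and the expanders of Kalev and Ta-Shma (2022), two ingredients that Hair and Sahai also combine. The minimum distance theorem excludes sparse exact solutions, whereas learning requires us to exclude approximate real ones. We also use the link between expansion and $\ell_1$ norms (Berinde et al., 2008), recursive composition (Arora and Safra, 1998), and the sum-check idea (Lund et al., 1992).

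## 2 Methodology

Examples are pairs $(x,y)\in\{0,1\}^P\times\{-1,1\}$. A scoring system has coefficients $\lambda\in\mathbb Z^P$ and an unrestricted intercept $\lambda_0$. It predicts $+1$ exactly when its *score* $\lambda_0+\lambda\cdot x$ is positive. Its *range* is $\|\lambda\|_\infty$ and its *size* is $\|\lambda\|_0$. The *edge* of a classifier is its accuracy minus $1/2$.

A *rule table* with $k$ rules predicts $+1$ when at least $M$ of $k$ chosen features equal $1$. It is the scoring system with 0–1 coefficients and $\lambda_0=1/2-M$. We define its *hinge loss* as
$$\inf_{\gamma\ge1/2}\mathbb E\,(1-y\cdot\text{score}/\gamma)_+ .$$
This is at least the error of the table, and it is zero when the error is zero.

Throughout, $C$ denotes a sufficiently large absolute constant, and
$$\mathcal E(k,S,\Lambda)=\min\Big\{1,\ \frac{\sqrt S}{k},\ \sqrt{\frac{\Lambda}{k}}\Big\}.$$

### 2.1 The Rounding Baseline

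The following guarantees come from standard randomized rounding (Raghavan and Thompson, 1987). We include them to show that the lower bounds are tight.

**Theorem 1 (Rounding Bounds).** *Given a training set and integers $S,\Lambda\ge1$, the following can be done in randomized polynomial time.*

*(a) If some rule table has training hinge loss at most $h$, find a scoring system with range at most $\Lambda$ and expected training error at most $2h+e^{-\Lambda^2/(8P)}$.*

*(b) If some table with at most $k$ rules has no errors, where $k\ge2$, find a scoring system with size at most $S$, range at most $\Lambda$, and expected training edge $\Omega(\mathcal E(k,S,\Lambda)/\log k)$.*

*(c) Under the assumption of (b), and for $0<\varepsilon<1/2$, find a scoring system with size $O(k^2\log\frac1\varepsilon)$, range $O(k\log\frac1\varepsilon)$, and expected training error at most $\varepsilon$.*

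*Proof.* See Appendix A. ∎

Linear classifiers have VC dimension $P+1$, so these guarantees transfer to test accuracy with polynomially many examples.

### 2.2 Encoding Integer Features

Both lower bounds first construct integer features and then make them binary. To encode $Z\in\{-R,\dots,R\}$, take a *group* of $4R$ positions and mark a uniformly random set of $2R+Z$ of them. The indicators of all positions but the last become features. The last position is *hidden*, and we give it coefficient $0$.

We will use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. For independent uniform signs $\epsilon_i$, reals $a_i$, and an interval $I$ of length $\ell$,
$$\Pr\Big[\sum_i a_i\epsilon_i\in I\Big]\le C\ell\Big(\sum_i\min(|a_i|,\ell)^2\Big)^{-1/2}.\tag{1}$$

**Lemma 1 (Noise from Groups).** *Encode fixed integers $Z_j$ by independent groups, and fix their coefficients. Let $\alpha_j$ be the mean of the $4R$ coefficients of group $j$. Let $\sigma^2$ be the sum, over all positions, of the squared deviation of the coefficient from its group mean. Write the contribution of the groups to the score as $\sum_j\alpha_j(2R+Z_j)+\xi$, and let $I$ be an interval of length $\ell$.*

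*(i) We have $\mathbb E\xi=0$, $\mathbb E\xi^2\le\sigma^2$ and $\|\alpha\|_2\le\sigma$.*

*(ii) Take disjoint pairs of positions, each within one group, whose coefficients differ by $d_1,d_2,\dots\ge0$. Then $\Pr[\xi\in I]\le C\ell\,(\sum_i\min(d_i,\ell)^2)^{-1/2}$.*

*(iii) If the range is at most $\ell/2$, then $\Pr[\xi\in I]\le C\ell/\sigma$.*

*Proof.* (i) The first two claims follow from the mean and variance of sampling without replacement. The hidden position of group $j$ contributes $\alpha_j^2$ to $\sigma^2$, which gives the third.

(ii) Call a pair active if exactly one of its positions is marked. This has probability at least $3/8$. Two such events have covariance $O(1/R)$ within a group and are independent across groups. Let $V_0=\sum_i\min(d_i,\ell)^2$, and let $V$ be the same sum over active pairs. Then $\mathbb EV\ge3V_0/8$ and $\operatorname{Var}V=O(\ell^2V_0)$. So $V\ge V_0/8$ except with probability $O(\ell^2/V_0)$. Swapping each pair independently with probability $1/2$ preserves the distribution. Apply (1) to these swaps.

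(iii) In each group, pair the $i$th smallest coefficient with the $i$th largest. Each pair straddles the median, so $\sum d_i^2\ge\sigma^2$. Apply (ii). ∎

## 3 Bounds on Coefficient Range and Sparsity

Our reductions output polynomial-time samplers for distributions with uniformly random labels.

### 3.1 Bounds in Terms of the Number of Features

**Theorem 2 (Square-Root Resolution Threshold).** *Fix $0<\delta<1/2$. A randomized polynomial-time reduction maps a 3CNF formula $\varphi$ to two distributions $\mathcal D,\mathcal D'$ on $\{0,1\}^P\times\{-1,1\}$. With probability at least $0.9$, the following hold.*

- *If $\varphi$ is satisfiable, some rule table has error $0$ on $\mathcal D$ and hinge loss at most $P^{-\delta/30}$ on $\mathcal D'$.*
- *If $\varphi$ is unsatisfiable, every scoring system with range at most $P^{1/2-\delta}$ has error at least $\delta/200$ on $\mathcal D$ and at least $1/2-P^{-\delta/30}$ on $\mathcal D'$.*

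*Proof.* See Appendix A. ∎

The construction has about $\sqrt P$ groups of about $\sqrt P$ features each. About $P$ further features test whether the vector of mean coefficients is close to a codeword. Failing these tests adds noise of order about $\sqrt P$, which small coefficients cannot overcome. When $\varphi$ is unsatisfiable, every useful codeword is dense, and a random perturbation of the features exposes this.

**Corollary 1.** *Unless NP = RP, no randomized polynomial-time algorithm, given a training set that a rule table fits perfectly, finds a scoring system with range at most $P^{1/2-\delta}$ and training error at most $\delta/400$.*

*Proof.* Draw $P^2$ examples from $\mathcal D$. With high probability, all linear classifiers have training error within $o(1)$ of their true error. Running the algorithm and checking its output therefore decides 3SAT with bounded error. This gives NP ⊆ BPP, which implies NP = RP. ∎

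By Theorem 1(a), the exponent $1/2$ is optimal for both distributions.

### 3.2 Bounds in Terms of the Number of Rules

**Theorem 3 (Accuracy at Every Size and Range).** *Fix $\delta>0$. A deterministic polynomial-time reduction maps a 3CNF formula $\varphi$ to an integer $k\ge|\varphi|$ and a distribution on $\{0,1\}^P\times\{-1,1\}$ with the following properties.*

- *If $\varphi$ is satisfiable, some table with $k$ rules has error $0$.*
- *If $\varphi$ is unsatisfiable, then for all $S,\Lambda\ge1$:*
  - *every function of at most $S$ features has edge at most $k^\delta\sqrt S/k$;*
  - *every scoring system with range at most $\Lambda$, of any size, has edge at most $k^\delta\sqrt{\Lambda/k}$.*

*Proof.* See Appendix A. ∎

**Corollary 2.** *Let $S(k),\Lambda(k)\ge1$ be computable in polynomial time, and assume NP ≠ RP. No polynomial-time learner for tables with $k$ rules can guarantee, with probability $2/3$, a scoring system with size at most $S$, range at most $\Lambda$, and test edge at least $k^\delta\mathcal E(k,S,\Lambda)$. Nor can it guarantee test edge $k^\delta\sqrt S/k$ with any efficiently evaluable classifier on $S$ chosen features.*

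*Proof.* Apply Theorem 3 with $\delta/2$ and run the learner. Check the constraints on its output, and estimate its edge to within $1/(3k)$ on fresh examples. This decides 3SAT with bounded error. ∎

Theorem 1(b) matches this bound at all sizes and ranges, up to the factor $k^\delta$.

**Remark 1.** With balanced labels, the true positive rate minus the false positive rate is twice the edge. Theorem 3 therefore bounds the entire ROC curve.

**Remark 2.** Apart from a tie-breaking term, SLIM minimizes the error plus $C_0\|\lambda\|_0$. Take $\delta<1/4$ and $C_0=k^{-2+4\delta}$. In the first case of Theorem 3, the optimum is at most $k^{-1+4\delta}$. In the second, it is at least $1/2-k^{-\delta}$, even over real coefficients.

## 4 Rigid Label Systems

A *label system* over a prime field $\mathbb F=\mathbb F_p$ is a multigraph, possibly with loops. Each vertex $u$ has a finite label set $\Sigma_u$. Each edge $e$ with ends $u,v$ has maps $\pi_e$ and $\pi'_e$ from $\Sigma_u$ and $\Sigma_v$ into a common vector space over $\mathbb F$. The *size* of the system is its number of vertices and edges. It is *satisfiable* if one label can be chosen at each vertex so that the two maps agree on every edge.

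A *weighting* assigns a vector $\lambda_u\in\mathbb R^{\Sigma_u}$ to each vertex. Maps act on such vectors by adding up the weights of labels with the same image. Writing $\|\cdot\|$ for the $\ell_1$ norm, the *defect* of a weighting is
$$\Delta=\max_e\|\pi_e\lambda_u-\pi'_e\lambda_v\|.$$
For $K\ge1$, the system is *$(T,K)$-rigid* if every weighting with at most $T$ nonzero weights per vertex satisfies $\max_u\|\lambda_u\|\le K\Delta$.

**Theorem 4 (Satisfiable or Rigid).** *Fix an integer $a\ge1$. A deterministic polynomial-time reduction maps a 3CNF formula $\varphi$ to an integer $m\ge|\varphi|$, polynomial in $|\varphi|$, and a label system of size at most $m$ with all labels listed. The system is satisfiable if $\varphi$ is, and is $(m^a,m)$-rigid otherwise.*

*Proof.* See Appendix A. ∎

The support bound $m^a$ can be any fixed power of the size and of the stability constant. This is what makes the loss in Theorem 3 as small as $k^\delta$.

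## 5 Conclusion

Integer programming can find scoring systems whose coefficients are smaller by a factor of almost $\sqrt P$, or whose size is almost quadratically smaller, than any efficient method can guarantee. Among efficient methods, rounding a linear program already has the best exponents.

These are worst-case results, and two questions remain. First, the instances in Theorem 3 have $P=k^{O_\delta(1)}$ with a large exponent, so we do not determine the trade-off for every pair $(k,P)$. Second, for perfectly fitted data, Theorem 2 gives a constant error, and we do not know whether it can be raised to nearly $1/2$.

## References

- D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 2005.
- N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *STOC*, 2021.
- E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theor. Comput. Sci.*, 1998.
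- S. Arora and S. Safra. Probabilistic checking of proofs. *J. ACM*, 1998.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
- M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
- Y. Chevaleyre, F. Koriche and J.-D. Zucker. Rounding methods for discrete linear classification. *ICML*, 2013.
- A. De, I. Diakonikolas, V. Feldman and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.
- I. Dinur, G. Kindler, R. Raz and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.
- V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
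- Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 1995.
- A. Grønlund, K. G. Larsen and A. Mathiasen. Optimal minimal margin maximization with boosting. *ICML*, 2019.
- I. M. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
- I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.
- H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- J. Liu, C. Zhong, B. Li, M. Seltzer and C. Rudin. FasterRisk: fast and accurate interpretable risk scores. *NeurIPS*, 2022.
- C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- L. Pitt and L. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.
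- P. Raghavan and C. Thompson. Randomized rounding. *Combinatorica*, 1987.
- B. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.*, 1961.
- B. Ustun and C. Rudin. Supersparse linear integer models for optimized medical scoring systems. *Mach. Learn.*, 2016. arXiv:1502.04269.

## Appendix A. Proofs of Theorems

To *round a number randomly* is to replace it by one of its neighboring integers, independently of everything else, so as to preserve its mean. Notation is local to each proof.

### Proof of Theorem 1 (Rounding Bounds)

(a) Minimize the average of $(1-y(\rho_0+\rho\cdot x))_+$ over $\rho\in[-2,2]^P$ and $\rho_0\in\mathbb R$. The value of this linear program is at most $h$. So all but a $2h$ fraction of the examples have margin at least $1/2$. Multiply by $\Lambda/2$ and round the coefficients randomly. By Hoeffding's inequality, a margin of $\Lambda/4$ is lost with probability at most $e^{-\Lambda^2/(8P)}$.

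(c) Find $\rho\in[0,1]^P$ and $\rho_0$ with $\|\rho\|_1\le k$ and all margins at least $1/2$. Let $\lambda$ be a random rounding of $t\rho$, with intercept $t\rho_0$, and put $W=tk$. For any $x\in\{0,1\}^P$, Bernstein's inequality shows that $\xi=(\lambda-t\rho)\cdot x$ satisfies
$$\Pr[|\xi|\ge z]\le2e^{-z^2/(2W+z)}.\tag{2}$$
Take $t=Ck\log(1/\varepsilon)$. Then (2) with $z=t/2$ bounds the error. With $x$ the all-ones vector and $z=W$, it bounds the probability that the size exceeds $2W$. In that event we output a constant.

(b) Suppose first that $S\ge C\log k$. Take $W=\min(S/4,\Lambda k,k^2)\ge1$ and $t=W/k\le\min(\Lambda,\sqrt W)$. Add to the intercept a uniform number from $[-\theta,\theta]$, where $\theta=C\sqrt W\log k$. Each example is then classified correctly with probability at least
$$\frac12+\frac{t/2-\mathbb E(t/2+y\xi-\theta)_+}{2\theta}\ \ge\ \frac12+\frac{t}{8\theta},$$
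because (2) bounds the expectation by $\sqrt W/(4k)\le t/4$. By (2) again, the size exceeds $S$ with probability at most $t/(16\theta)$, in which case we output a constant. The expected edge is thus $\Omega(\sqrt W/(k\log k))$.

If $S<C\log k$, an edge of $\Omega(1/k)$ suffices. We may assume that both labels occur, so $|\rho_0|\le k$. Then $\rho_0+\rho\cdot x$ is a nonnegative combination of the classifiers $2x_j-1$ and $\pm1$, with total weight at most $2k$. Its correlation with $y$ is at least $1/2$. So one of these classifiers has edge at least $1/(8k)$. ∎

### Proof of Theorem 2 (Square-Root Resolution Threshold)

We use the following result.

**Fact (Hair and Sahai, 2026, Theorem 1.6).** *Fix $0<\varepsilon<1$. A deterministic polynomial-time reduction maps a 3CNF formula to an integer matrix $H$ with $n_0$ columns and an integer $w\ge1$ such that, over every field, the following hold. If the formula is satisfiable, $\ker H$ has a nonzero vector of Hamming weight at most $w$. Otherwise, every nonzero vector in $\ker H$ has weight greater than $n_0^{1-\varepsilon}w$.*

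Take $\varepsilon=\delta/20$. We may assume that $n_0$ is large. We may also assume that $w\le n_0^\varepsilon$, since otherwise a rank computation decides the instance.

**The code.** Choose a prime $q\in(n_0^2,2n_0^2]$ and a random linear form $f$ on $\mathbb F_q^{n_0}$. Put
$$n=1+n_0\lceil\log_2q\rceil<q,\qquad u=\lceil n^{\delta/10}\rceil .$$
Index the coordinates of $v\in\mathbb F_q^n$ other than $v_1$ by pairs $(i,l)$ with $1\le i\le n_0$ and $0\le l<\lceil\log_2q\rceil$. Set $z(v)_i=\sum_l2^lv_{i,l}$, and define
$$\mathcal C=\{v: Hz(v)=0,\ v_1=f(z(v))\}.$$

If $\varphi$ is satisfiable, then with probability $1-1/q$ a given sparse kernel vector can be scaled to have $f=1$. Its binary expansion gives a 0–1 word $v^*\in\mathcal C$ with $v_1^*=1$ and weight at most $u$. If $\varphi$ is unsatisfiable, every word of $\mathcal C$ with $v_1\ne0$ has weight at least $n/u$.

Set
$$R=nu,\qquad B=u^5,\qquad\Lambda=n/u^{12},\qquad\ell=4B\Lambda=4n/u^7.$$

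**The tests.** Draw $a$ uniformly from $\mathcal C^\perp$, with entries in $\{0,\dots,q-1\}$. Let $c_j$ be $a_j/q$, minus a random rounding of $a_j/q$, plus the difference of two independent fair bits. Given $a$, the entries of $c$ are independent, with mean $0$, variance at most $1$, and absolute value at most $2$. If $v\in\mathbb Z^n$ reduces to a word of $\mathcal C$, then $c\cdot v\in\mathbb Z$.

Call $\alpha\in\mathbb R^n$ *near* if its closest integer vector $v$ reduces to a word of $\mathcal C$ and $\|\alpha-v\|_2\le1/20$. Suppose that $\alpha$ is not near. If $\|\alpha-v\|_2>1/20$, the fair bits give
$$|\mathbb Ee^{2\pi\mathrm i\,c\cdot\alpha}|\le\prod_j\cos^2(\pi\alpha_j)\le e^{-\pi^2/400}<0.98.$$
Otherwise $a\cdot v$ is uniform modulo $q$, so $\mathbb Ee^{2\pi\mathrm i\,c\cdot v}=0$. The same quantity is then at most $2\pi\,\mathbb E|c\cdot(\alpha-v)|\le\pi/10$. In both cases $\operatorname{dist}(c\cdot\alpha,\mathbb Z)\ge1/100$ with probability at least $0.009$.

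The reduction draws $n^2$ independent vectors $c^1,\dots,c^{n^2}$ in this way. There are $e^{O(n\log n)}$ vectors $\alpha\in[-n,n]^n$ with entries in $\frac1{4R}\mathbb Z$. By Hoeffding's inequality, with probability $1-o(1)$, each of them that is not near satisfies
$$\operatorname{dist}(c^i\cdot\alpha,\mathbb Z)\ge1/100\quad\text{for at least }n^2/200\text{ indices }i.\tag{3}$$

**The examples.** Independently draw a uniform label $y$, uniform $g_1,\dots,g_{n^2}\in\{\pm\frac12\}$, and a *probe* $s\in[-n,n]^n$. The two distributions differ only in the probe.

- For $\mathcal D'$, the $s_j$ are independent. Each equals $n$ or $-n$ with probability $u^3/(2n)$ each, and is $0$ otherwise.
- For $\mathcal D$, the probe is $\mathbf 0$, $\mathbf 1$, $-\mathbf 1$, or a sampled vector, with probability $1/4$ each. For the sampled vector, choose $t\in\{1,\dots,n^3\}$ with probability proportional to $1/t$. Then draw $t$ independent uniform standard basis vectors, and multiply their sum by $n/t$.

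Let $Z_j$ be a random rounding of $\sum_ic^i_jg_i+ys_j$, and then add $By$ to $Z_1$. Redraw $g$ if $|\sum_ic^i_jg_i|>R/2$ for some $j$. This ensures $|Z_j|\le R$. It happens with probability at most $2ne^{-u^2/8}$, which we absorb in the error terms below.

The features are a group for each $Z_j$, then $2u$ copies of each bit $g_i+\frac12$, and finally the complements of all these features. Thus $n^2\le P\le12un^2$.

**The satisfiable case.** Select all features of the groups in the support of $v^*$. Using copies or complements, give $g_i$ the total coefficient $-c^i\cdot v^*$, an integer of absolute value at most $2u$. The $g_i$ cancel. Each selected group has a rounding error and a hidden position, so a suitable threshold gives
$$y\cdot\text{score}\ge B+s\cdot v^*-3u.$$
Under $\mathcal D$ we always have $s\cdot v^*\ge-u$, so the error is $0$. Under $\mathcal D'$, taking $\gamma=B/2$ bounds the hinge loss by $2\,\mathbb E|s\cdot v^*|/B\le2/u$. Here and below, any $O(1/u)$ term is at most $P^{-\delta/30}$ for large $n$.

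**The unsatisfiable case.** Fix a scoring system with range at most $P^{1/2-\delta}$. Merge each feature with its complement. The range is now at most $2P^{1/2-\delta}\le\Lambda$. With $\alpha$ and $\sigma$ as in Lemma 1,
$$\text{score}=F+y(\alpha\cdot s+B\alpha_1)+\zeta,\qquad F=\text{const}+\sum_i(c^i\cdot\alpha+\beta_i)g_i,\tag{4}$$
where the $\beta_i$ are integers. The term $\zeta$ collects the noise from groups and from rounding. By Lemma 1(i), $\mathbb E[\zeta^2\mid g,s,y]\le2\sigma^2$.

Consider first either $\mathcal D'$, or $\mathcal D$ conditioned on $s=\mathbf 0$. In both, $ys$ is independent of $y$. We can couple the examples for the two labels so that they differ only in $2B$ uniformly random positions of group $1$. Let $D$ be the sum of the coefficients at those positions. Then
$$\text{edge}\le\Pr\big[\,|\text{score}_{y=-1}|\le|D|\,\big],\qquad|D|\le\ell/2.\tag{5}$$

*Case 1: $\sigma\ge\ell u$.* Lemma 1(iii) bounds (5) by $O(1/u)$.

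In the remaining cases $\sigma<\ell u$, so $|\zeta|\le\ell u^2$ except with probability $2/u^2$.

*Case 2: $\alpha$ is not near.* Given $s$ and the bound on $\zeta$, the event in (5) confines $F$ to an interval of length $3\ell u^2$. By (1) and (3), this has probability $O(\ell u^2/n)$. So (5) is $O(1/u)$.

*Case 3: $\alpha$ is near and $v_1=0$.* Let $\tau$ be the $u^{12}$th largest absolute coefficient in group $1$. Then $|D|\le2B\tau$ except with probability $2Bu^{12}/(4R)=O(1/u)$. If $\tau=0$, the two coupled scores coincide outside this event, and the edge is $O(1/u)$.

Otherwise $\tau\ge1$. By symmetry, suppose that at least $u^{12}/2$ coefficients of the group are at least $\tau$. Let $b$ be the number that are at most $3\tau/4$. Since $|\alpha_1|\le1/20\le\tau/2$,
$$(4R-b)\,3\tau/4-b\Lambda\le2R\tau .$$
Hence $b\ge R/(2\Lambda)\ge u^{12}$. There are therefore at least $u^{12}/2$ disjoint pairs whose coefficients differ by at least $\tau/4$. Lemma 1(ii), with an interval of length $4B\tau$, bounds (5) by $O(B/u^6)+O(1/u)=O(1/u)$.

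In Cases 1–3, the error is at least $1/2-O(1/u)$ on $\mathcal D'$ and $1/8-o(1)$ on $\mathcal D$.

*Case 4: $\alpha$ is near and $v_1\ne0$.* Since $|v_1|<q$, the codeword has weight at least $n/u$. So at least $n/u$ coordinates have $|\alpha_j|\ge1/2$.

Under $\mathcal D'$, at least $u^2/2$ of these coordinates have $s_j\ne0$, except with probability $O(u^{-2})$. Each adds to (4) a term with an independent sign and magnitude at least $n/2\ge3\ell u^2$. By (1), the bound (5) is $O(1/u)$.

Under $\mathcal D$, call a probe *misleading* if $\alpha\cdot s\le-n/u^3$. Given such a probe, (4) shows that $y(\text{score}-F)<0$ except with probability $2/u^2$. Since $F$ is independent of $y$, the conditional error is at least $1/2-o(1)$. It remains to show that misleading probes are common.

Let $\mu$ be the mean entry of $\alpha$. If $|\mu|\ge u^{-3}$, one of $\pm\mathbf 1$ is misleading, and we are done. Otherwise let $X=\alpha_j-\mu+2u^{-3}$ for a uniform index $j$. Then
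$$X\ge\alpha_j+u^{-3},\qquad\mathbb EX=2u^{-3},\qquad\mathbb EX_+\ge\tfrac12\mathbb E|\alpha_j-\mu|\ge\frac1{8u}.$$
Let $W_t$ be the sum of $t$ independent copies of $X$. A sampled probe with parameter $t$ is misleading with probability at least $\Pr[W_t\le0]$.

Let $t^*$ be the first time that $W_t>0$. For a random walk with positive mean (Feller, 1971, §XII.7),
$$\mathbb Et^*=\exp\sum_{t\ge1}\frac{\Pr[W_t\le0]}t .$$
Wald's identity gives $\mathbb EX\cdot\mathbb Et^*=\mathbb EW_{t^*}\ge\mathbb EX_+$. So the series is at least $\log(u^2/16)$. By Chebyshev's inequality, its terms with $t>n^3$ total at most $\Lambda^2u^6/n^3=o(1)$. A sampled probe is therefore misleading with probability at least
$$\frac{2\log u-O(1)}{3\log n+1}=\frac\delta{15}-o(1).$$
The error on $\mathcal D$ is at least $\frac14\cdot\frac\delta{15}\cdot\frac12-o(1)\ge\delta/200$. ∎

### Proof of Theorem 3 (Accuracy at Every Size and Range)

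Let $a=\lceil7/\delta\rceil$, and apply Theorem 4 with $2a$. We may assume that $m$ is large. Put $r=m^a$ and $R=3m^2r$, and let $V$ be the vertex set.

Let $A$ be the matrix that sends a weighting to the list of all differences $\pi_e\lambda_u-\pi'_e\lambda_v$. Its columns $j$ are indexed by vertex–label pairs. Each column has integer entries and $\ell_1$ norm at most $2m$. Let $b$ be the indicator vector of the columns of one fixed vertex.

**The examples.** Independently draw a uniform label $y$, a uniform $h\in\{1,\dots,r\}$, and a vector $g$ of independent $N(0,r^2)$ variables clipped to $[-mr,mr]$. Set
$$Z_0=h+2my,\qquad Z_j=\lfloor(A^Tg)_j\rfloor-hb_j .$$
Then $|Z_j|\le R$, and we encode each $Z_j$ by a group. We encode $Z_0$ by the *counter* features $\mathbf 1[Z_0+2m\ge i]$ for $1\le i\le r+4m$. Sampling $g$ with polynomially many bits changes the distribution negligibly. It does not affect the next paragraph, which holds for every $g$.

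**The satisfiable case.** A satisfying labeling gives $|V|$ columns of $A$ that sum to zero. Exactly one of them has $b_j=1$. Select their groups and the counter. The number of selected features is
$$k=r+4m+(4R-1)|V|,\qquad\text{so}\qquad r\le k\le15m^3r.$$
Both $g$ and $h$ cancel. The number of selected features equal to $1$ is $2m+2R|V|+2my$, minus a loss in $[0,2m)$ due to floors and hidden positions. It exceeds $2m+2R|V|$ exactly when $y=1$.

**The unsatisfiable case: size.** Consider any function of the counter and of the groups in a nonempty set $J$. We claim that
$$\text{edge}\le8m^6\sqrt{|J|}/k.\tag{6}$$
This is trivial if $|J|>r^2$. Otherwise, rigidity gives $|b\cdot\lambda|\le m\|A\lambda\|_1$ for all $\lambda$ supported on $J$. By the Hahn–Banach theorem, there is a vector $v$ with $\|v\|_\infty\le m$ and $(A^Tv)_j=b_j$ for $j\in J$. We may take $v$ to vanish outside the at most $2m|J|$ rows that meet $J$. Hence $\|v\|_2\le m\sqrt{2m|J|}$.

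The values of $Z_0$ and $(Z_j)_{j\in J}$ for $(y,h,g)=(1,h,g)$ equal their values for $(-1,h+4m,g+4mv)$. Shifting a Gaussian vector with covariance $r^2I$ by $z$ changes its law by at most $\|z\|_2/r$ in total variation. So the laws of these values under the two labels differ by at most
$$\frac{4m}r+\frac{4m\|v\|_2}r+8m|J|e^{-m^2/2}\ \le\ \frac{m^3\sqrt{|J|}}r,$$
where the third term accounts for clipping. Encoding cannot increase this distance, and the edge is at most half of it. This proves (6).

A function of $S$ features involves at most $S$ groups, and $8m^6\le m^7\le k^\delta$. The first bound follows.

**The unsatisfiable case: range.** Let $J$ be the set of groups in which a scoring system has a nonzero coefficient. If $J$ is empty, (6) with one arbitrary group suffices. Otherwise, in each group of $J$, pair a position that has a nonzero coefficient with the hidden position. The two coefficients differ by at least $1$.

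Given $g$ and $h$, the label affects only $4m$ counter features. It therefore changes the score by at most $4m\Lambda$. Lemma 1(ii) gives
$$\text{edge}\le Cm\Lambda/\sqrt{|J|}.$$
The geometric mean of this bound and (6) is $O(m^{7/2}\sqrt{\Lambda/k})$, which is at most $k^\delta\sqrt{\Lambda/k}$. ∎

### Proof of Theorem 4 (Satisfiable or Rigid)

We begin with a system whose labels are entire assignments, and shorten the labels repeatedly. Identify $\mathbb F^D$ with the polynomials of degree less than $D$. For an even $s\ge4$, define the *jet*
$$J_zf=(f(z),f'(z),\dots,f^{(s-1)}(z)),$$
and apply it componentwise to tuples of polynomials. The next lemma is a variant of the theorem of Kalev and Ta-Shma (2022), proved by their interpolation method.

**Lemma 2 (Jets Separate Sparse Sets).** *Let $\mathcal X$ be a set of at most $T$ tuples, each of $b$ polynomials of degree less than $D$. Let $p>3DT^{4/s}$. For each $f\in\mathcal X$, one can declare all but at most $3bsD^2T^{4/s}$ points of $\mathbb F$ good for $f$, so that each $J_z$ is injective on the tuples for which $z$ is good.*

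*Proof.* Treating the components separately, we may assume $b=1$. Put $\kappa=s/2$ and
$$h=\lfloor(\kappa DT)^{1/(\kappa-1)}\rfloor+1\le3DT^{4/s}.$$
For a polynomial $Q$ in $\kappa$ variables with individual degrees less than $h$, write $Q[f]=Q(f,f',\dots,f^{(\kappa-1)})$. This has degree less than $\kappa hD$. Since $h^\kappa>T\kappa hD$, some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in\mathcal X$.

Order the multi-indices by total degree, breaking ties in a fixed way. Let $\beta(f)\ne0$ be the first one with $(\partial^\beta Q)[f]\ne0$. It exists because $h<p$, so some derivative of $Q$ is a nonzero constant. Lower the first nonzero entry of $\beta(f)$ by one, and let $G$ be the corresponding derivative of $Q$. Then $G[f]=0$, and there is a largest $i\in\{0,\dots,\kappa-1\}$ with $(\partial_iG)[f]\ne0$. Declare $z$ good for $f$ unless it is a root of $(\partial^{\beta(f)}Q)[f]$ or of $(\partial_iG)[f]$. At most $shD$ points are excluded.

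Suppose that $z$ is good for both $f$ and $g\ne f$, and that $J_zf=J_zg$. At a good point, $\beta(f)$ is the first multi-index with $(\partial^\beta Q)[f](z)\ne0$, so the jet determines it. Hence $f$ and $g$ share the same $G$, and $G[g]=0$. Expanding,
$$0=G[g]-G[f]=\sum_{j\le i}(\partial_jG)[f]\,(g-f)^{(j)}+(\text{terms with at least two factors }(g-f)^{(j)}).$$
The difference $g-f$ vanishes at $z$ to some order $e$ with $2\kappa\le e<p$. The sum vanishes there to order exactly $e-i$. The other terms vanish to order at least $2(e-\kappa+1)>e$. This is a contradiction. ∎

Suppose that $z$ is uniform on $L$ points, and that at most $\varepsilon L$ points are excluded for each tuple. Let $\nu$ be a real vector supported on $\mathcal X$. The tuples for which $z$ is not good carry expected mass at most $\varepsilon\|\nu\|$. Consequently,
$$\mathbb E_z|J_z(\mathcal X)|\ge(1-\varepsilon)|\mathcal X|,\qquad\mathbb E_z\|J_z\nu\|\ge(1-2\varepsilon)\|\nu\|.\tag{7}$$

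The systems below have two kinds of vertices. At a *linear* vertex, the labels form a vector space and all maps are linear, given by matrices. At a *listed* vertex, the labels and maps are given by tables. A system has *width* at most $\ell$ if its linear label spaces and all targets of its maps have dimension at most $\ell$.

**Lemma 3 (Width Reduction).** *Let $\ell$ exceed an absolute constant, let $L=\lceil\ell^4T^{2\ell^{-1/4}}\rceil$, and let $p>L$. A system of width at most $\ell$ can be transformed into one of width at most $\ell^{4/5}$, with the same listed vertices and at most $L^3$ times the size. The time is polynomial in $L$ and the input length. The transformation preserves satisfiability, and turns a $(T,K)$-rigid system into a $(T/3,\ell K)$-rigid one.*

*Proof.* Put $d=\lceil\sqrt\ell\rceil$, $s=2\lceil\ell^{1/4}\rceil$ and $\varepsilon=1/(100d)$. The points $w,z$ range over a fixed set of $L$ field elements. We apply Lemma 2 only to sets of at most $2dT$ tuples with $bD^2\le d^4$. In each application, at most $6sd^5T^{4/s}\le\varepsilon L$ points are excluded.

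**Step 1: Construction.** Enlarge every linear label space to $\mathbb F^{d\times d}$ by adding coordinates that its maps ignore. At each such vertex, add a loop that compares the identity with the map setting the new coordinates to zero. This at most doubles the size. The new system is $(T,2K)$-rigid if the old one is $(T,K)$-rigid, because the loop puts each $\lambda_u$ within $\Delta$ of its projection.

Let $H_z\in\mathbb F^{s\times d}$ be the matrix of $J_z$ on $\mathbb F^d$. Replace each linear vertex, whose label we call $x$, by the following linear vertices.

- *Rows.* For each $w$, a vertex with labels in $\mathbb F^{s\times d}$ and intended label $H_wx$.
- *Columns.* For each $z$ and $1\le j\le d$, a vertex with labels $c=(c^0,c^1)\in\mathbb F^{d\times s}\times\mathbb F^d$ and intended label $(xH_z^T,xe_j)$. Join it to every row $w$, comparing $H_wc$ with $(rH_z^T,re_j)$, where $r$ is the row label.
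- *Outputs.* For each incident edge end, with map $\pi$, and each $z$, a vertex whose labels are $s$-tuples of polynomials of degree less than $2d$.

To define the intended label of an output, write $J_z\pi(x)=\sum_{i,j}\psi_{ij}x_{ij}$ with $\psi_{ij}\in\mathbb F^s$ and $0\le i<d$. The intended label is
$$\sum_j\Big(\sum_i\psi_{ij}Y^{d-1-i}\Big)\Big(\sum_ix_{ij}Y^i\Big).$$
Its coefficient of $Y^{d-1}$ is $J_z\pi(x)$. By the Leibniz rule, its jet at $w$ is a linear function of $H_wx$. Join the output to every row $w$, comparing the jet with this function of the row label.

Finally, replace each old edge by one edge for each $z$. At a linear end, the new edge reads the coefficient of $Y^{d-1}$ from the corresponding output. At a listed end, it uses $J_z\pi$.

Intended labels preserve satisfiability. The new width is at most $2ds\le\ell^{4/5}$. The size grows by a factor of at most $10dL^2\le L^3$.

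To prove rigidity, fix a weighting $\lambda$ of the new system with defect $\Delta$ and supports of size at most $t=\lfloor T/3\rfloor$. We may assume $t\ge1$. Steps 2 and 3 concern the vertices that replace one old linear vertex.

**Step 2: Finding one matrix.** Let $\nu$ be a weighting of the rows and columns, with supports of size at most $4t$ and defect at most $\Delta$. Suppose that $U=\mathbb E_w\|\nu_w\|>20d\Delta$. We show that, for some matrix $x$, the numbers $\nu_w(H_wx)$ have a common nonzero sign for at least three quarters of the points $w$.

By (7), each column satisfies $\|\nu_{z,j}\|\le(U+\Delta)/(1-2\varepsilon)\le2U$. For a given pair $(w,z)$, *keep* the following labels.

- Keep $r\in\operatorname{supp}\nu_w$ if $z$ is good for $r$ within that support. Here the rows of $r$ are read as polynomials.
- Keep $c\in\operatorname{supp}\nu_{z,j}$ if $w$ is good for $c$ within that support, and is also good for $c^0$ within the set of first components of $\bigcup_{j'}\operatorname{supp}\nu_{z,j'}$. Here columns are read as polynomials.

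Let $\eta_j(w,z)$ be $\Delta$ plus the mass not kept in $\nu_w$ and in $\nu_{z,j}$. Then $\mathbb E_{w,z}\eta_j\le\Delta+5\varepsilon U$, so
$$\mathbb E_{w,z}\sum_j2\eta_j\le U/5.\tag{8}$$

For a real vector $\omega$, let $\Omega(\omega)$ be the set of pairs $(a,\tau)$ with $\tau$ strictly between $0$ and $\omega(a)$. Measure such sets by total length. The symmetric difference of $\Omega(\omega)$ and $\Omega(\omega')$ then has measure $\|\omega-\omega'\|$.

Call $(r,\tau)\in\Omega(\nu_w)$ and $(c,\tau)\in\Omega(\nu_{z,j})$ *partners* if both labels are kept and agree on the edge between their vertices. Both maps on that edge are injective on kept labels. The images of the kept parts differ in norm by at most $\eta_j$. So on either side, the elements without a partner have measure at most $2\eta_j$.

Let $W_z$ be the set of pairs $(c^0,\tau)$ that extend, for every $j$, to some $((c^0,c^1_j),\tau)\in\Omega(\nu_{z,j})$. Suppose that $(r,\tau)\in\Omega(\nu_w)$ has a partner for every $j$. The first components of these partners all satisfy $H_wc^0=rH_z^T$, and $w$ is good for each of them. They therefore coincide and give an element of $W_z$. This element determines $r$, since $r$ is kept. Hence $|W_z|\ge\|\nu_w\|-\sum_j2\eta_j$, and (8) gives
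$$\mathbb E_z|W_z|\ge4U/5.$$

For each element of $W_z$, fix the lexicographically first extension for each $j$. Say that $w$ *fails* for the element if one of these $d$ extensions has no partner in row $w$. For each $(w,z)$, the elements for which $w$ fails have measure at most $\sum_j2\eta_j$. By (8), there is an element $(c^0,\tau)$ of some $W_z$ for which at most one quarter of the points $w$ fail.

Let $x$ be the matrix with columns $c^1_1,\dots,c^1_d$. If $w$ does not fail, all $d$ partners are kept and satisfy $rH_z^T=H_wc^0$. So they are a single label $r$. This label satisfies $re_j=H_wc^1_j$ for all $j$, which means $r=H_wx$. Thus $\nu_w(H_wx)$ has the sign of $\tau$, as required.

**Step 3: Decoding.** Build a set $\mathcal X$ of matrices, starting from the empty set. As long as possible, add a new matrix $x$ such that
$$H_wx\in\operatorname{supp}\lambda_w\cup H_w(\mathcal X)\quad\text{for at least half of the points }w.$$
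At every stage, $\mathbb E_w|\operatorname{supp}\lambda_w\cup H_w(\mathcal X)|\le t+|\mathcal X|/2$. At $|\mathcal X|=3t$ this would contradict (7). So the process stops with $|\mathcal X|<3t$.

For $\mu\in\mathbb R^{\mathcal X}$, let $\operatorname{Enc}\mu$ be its image under the maps that send a matrix to its intended labels. This weighting satisfies all edges among the rows, columns and outputs of this vertex exactly. Choose $\mu$ so that $\nu=\lambda-\operatorname{Enc}\mu$ minimizes $U=\mathbb E_w\|\nu_w\|$. The minimum is attained, since this is a feasible linear program bounded below.

Suppose that $U>20d\Delta$. Step 2 gives a matrix $x$, and $x\in\mathcal X$ because the process stopped. Changing $\mu(x)$ slightly, with the appropriate sign, decreases $\|\nu_w\|$ for three quarters of the points $w$. It increases the other norms by no more than the same amount. This contradicts minimality, so $U\le20d\Delta$.

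Each column and each output is compared with every row $w$ through its jet at $w$. By (7), its part of $\nu$ has norm at most $(U+\Delta)/(1-2\varepsilon)\le22d\Delta$. Now apply (7) to a row, comparing it with the columns $(z,1)$. This bounds its part of $\nu$ by $24d\Delta$. Thus $\lambda$ is within $24d\Delta$ of $\operatorname{Enc}\mu$ at every vertex.

**Step 4: Rigidity.** Decode each old linear vertex $u$ to $\mu_u$ in this way, and put $\mu_u=\lambda_u$ at listed vertices. All supports have size at most $T$. For every old edge and every $z$,
$$\|J_z(\pi_e\mu_u-\pi'_e\mu_v)\|\le\Delta+48d\Delta .$$
By (7), $\mu$ has defect at most $50d\Delta$. Rigidity of the enlarged old system gives $\|\mu_u\|\le100dK\Delta$. So $\lambda$ has norm at most $124dK\Delta\le\ell K\Delta$ at every vertex. ∎

**The initial system.** Let $n\ge|\varphi|$ be a large bound on the numbers of variables and clauses. Put $m=n^{70}$ and $T=m^{a+1}$, and choose a prime $p\in(m,2m]$. Fix an even constant $q$, depending only on $a$, that is sufficiently large and satisfies $T^{16/q}\le n$. In this paragraph and the next, jets have length $q$, and $z$ ranges over $\lceil12qn^2T^{4/q}\rceil$ points. Then (7) holds with $\varepsilon=1/4$.

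Take one linear vertex with labels $x\in\mathbb F^n$. For each clause $c$ and each $z$, take a listed vertex. Its labels are pairs consisting of a vector in $\mathbb F^q$ and a satisfying 0–1 assignment to the variables of $c$. Join it to the linear vertex, comparing its label with $(J_zx,x|_c)$. This system has width at most $n$ and size at most $n^4T^{4/q}$. It is satisfiable if $\varphi$ is.

Suppose that $\varphi$ is unsatisfiable. Take a weighting with defect $\Delta$ and supports of size at most $T$, and let $\mu$ be its part at the linear vertex. For every $x$, some restriction $x|_c$ is not a satisfying 0–1 assignment. So for some clause $c$, the part $\mu_c$ of $\mu$ on such $x$ has norm at least $\|\mu\|/n$. On the edges of clause $c$, neither the listed vertex nor the rest of $\mu$ can cancel the image of $\mu_c$. Hence
$$\Delta\ge\mathbb E_z\|J_z\mu_c\|\ge\|\mu\|/(2n).$$
Each listed vertex has norm at most $\|\mu\|+\Delta$. The system is therefore $(T,3n)$-rigid.

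**Iteration.** Apply Lemma 3 with the widths $\ell_i=n^{(4/5)^i}$, $i=0,1,\dots$, for as long as $\ell_i\ge q^4$. Over these steps, $\prod_i\ell_i\le n^5$ and $\sum_i\ell_i^{-1/4}\le2/q$. Step $i$ multiplies the size by at most $\ell_i^{13}T^{6\ell_i^{-1/4}}$. The final size is thus at most
$$n^4T^{4/q}\cdot n^{65}T^{12/q}\le m.$$
The same estimate shows that $p>L$ at every step.

If $\varphi$ is satisfiable, so is the final system. Otherwise it is rigid, with support bound at least $T/n^5\ge m^a$ and stability constant at most $3n^6\le m$. Its width is less than the constant $q^4$, so all of its labels can be listed in polynomial time. ∎
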